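\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\1}{\mathbf 1}
\newcommand{\Es}{E_\star}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Tilted Line Sampling: Reducing Smooth Likelihood Constraints\\ to Unconstrained Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested Sampling repeatedly draws from a prior restricted by a hard likelihood constraint. Slice samplers need of order $d$ steps per draw in dimension $d$, and it has remained unclear whether gradients can bring to this problem the gains they bring to unconstrained sampling. This paper introduces Tilted Line Sampling, a constrained kernel that calls an arbitrary sampler for smooth, nearly Gaussian, unconstrained densities. When the log-prior and log-likelihood have bounded Hessians, we bound the number of calls in terms of the curvature of the contour, the regularity of the prior and the log-Sobolev constant of the constrained prior. No convexity is required. For well-conditioned strongly log-concave models whose likelihood peaks in the bulk of the prior, the number of calls is polylogarithmic at every threshold. With known samplers, a constrained draw then costs $\tO(\sqrt d)$ gradient evaluations, or $\tO(d^{1/4})$ under third-derivative bounds. In contrast, already on a ball, Galilean Monte Carlo needs at least order $\sqrt{d/\log d}$ steps for every step size and trajectory length.
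\end{abstract}

\section{Introduction}

Bayesian model comparison rests on the evidence $Z=\int e^{-E(x)}\,\Pi(dx)$, where $E$ is the negative log-likelihood and $\Pi(dx)\propto e^{-U(x)}dx$ is the prior on $\R^d$. Nested Sampling (Skilling, 2006) computes $Z$ by lowering a threshold $\Es$ and drawing, at each threshold, from
\begin{equation}\label{eq:pi}
\pi(dx)\propto e^{-U(x)}\,\1_K(x)\,dx,\qquad K=\{x:E(x)<\Es\}.
\end{equation}
Almost all of its running time goes into these constrained draws.

Yallup, Kroupa and Handley (2026) obtain them on accelerators with Hit-and-Run Slice Sampling (HRSS), using of order $d$ steps per draw. They expect that gradients will be needed beyond about a thousand dimensions, and list the construction of such updates as an open problem. Their experiments also show the difficulty: all three gradient-based reflective samplers they test give wrong evidences as $d$ grows. The obstacle is geometric. In high dimension the mass of $\pi$ typically lies in a very thin layer along the contour, and the gradient of $\log\pi$ does not see the contour.

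We show that for smooth contours this obstacle can be removed by a reduction to unconstrained sampling. Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We construct Tilted Line Sampling (TLS), an inner kernel that treats an unconstrained sampler as a black box (Section~\ref{sec:alg}). Suppose that $U$ and $E$ have Hessians bounded by $L_U$ and $L$, and that $\pi$ has log-Sobolev constant $\CLS$. Suppose also that, off a set of negligible mass, $|\nabla U|\le A$ and, near the contour, $|\nabla E|\ge LR$. Then
\[
\tO\big(1+\CLS\,(d/R^2+A/R+L_U)\big)
\]
calls produce a point that is nearly independent of its parent (Theorem~\ref{thm:main}). Neither $K$ nor $U$ needs to be convex.
\item For strongly log-concave models with condition number $\kappa$ and a likelihood peak in the bulk of the prior, the number of calls is $\tO(\kappa^4)$, at every threshold and from every starting point (Corollary~\ref{cor:convex}). A whole Nested Sampling run is then close in total variation to a run with exact independent draws (Corollary~\ref{cor:ns}).
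\item The basic move of TLS also converts tempered samples into constrained ones, under smoothness and a typical lower bound on $|\nabla E|$ but without any isoperimetric assumption. It removes the factor $\sqrt d$ lost by plain rejection (Theorem~\ref{thm:tempered}).
\item On a ball, where TLS costs $\tO(d^{1/4})$, we prove lower bounds of order $d$ for HRSS and $\sqrt{d/\log d}$ for Galilean Monte Carlo (Proposition~\ref{prop:lower}).
\end{enumerate}
The results are theoretical, and we report no experiments.

\section{Background and Theoretical Framework}

We write $\|\cdot\|$ for the operator norm of a matrix and for the total variation distance between laws. Constants $c,c',c_1>0$ and those in $\lesssim$ are absolute. The notation $\tO$ hides powers of logarithms of the parameters and of the inverse accuracy.

\subsection{Nested Sampling}

The algorithm keeps $m$ live points. Each iteration deletes the $k$ of highest energy, sets $\Es$ to the lowest deleted energy, and picks $k$ parents uniformly among the survivors. An inner kernel turns each parent into a new live point in $K$. In \emph{ideal} Nested Sampling the new points are independent draws from $\pi$, and the usual error estimates refer to this version. If $E$ has no atoms under $\Pi$, the survivors of an ideal run are i.i.d.\ from $\pi$ given the deleted points. We therefore measure an inner kernel $M$, run for $p$ steps, by
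\begin{equation}\label{eq:dep}
\mathsf d(M^p)=\int\|M^p(x,\cdot)-\pi\|\,\pi(dx).
\end{equation}

\subsection{Constrained sampling}

For general convex bodies, the recent bounds for hit-and-run (Kook and Vempala, 2026; Zhang, 2026) and for In-and-Out (Kook, Vempala and Zhang, 2024) use only membership queries. Vempala and Wibisono (2026) treat non-convex bodies under isoperimetry and a volume growth condition. For a ball these bounds are at least linear in $d$.

Gradients have mostly been used through reflections, as in Galilean Monte Carlo (Skilling, 2012), whose slow mixing was studied by Kroupa, Cs\'anyi and Handley (2025). More recent proposals learn a transport map (Yallup and Handley, 2026), or apply Langevin moves along a different sequence of distributions (Yallup, 2026). One can also sample $\pi_\beta\propto e^{-U-\beta E}$ and accept with probability $e^{\beta(E-\Es)}\1_K$. This requires the tempered distribution to be tractable, and even for a Gaussian likelihood with a flat prior it accepts only a fraction $O(d^{-1/2})$ of the draws.

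\subsection{Proximal and unconstrained samplers}

The proximal kernel $P$ (Lee, Shen and Tian, 2021) draws $y\sim N(x,hI)$ and then a new point from
\begin{equation}\label{eq:nu}
\nu_y(dx')\propto\exp\big(-|x'-y|^2/2h\big)\,\pi(dx').
\end{equation}
It is $\pi$-reversible. Let $\CLS\in(0,\infty]$ be the smallest constant with $\mathrm{Ent}_\pi(f^2)\le2\CLS\int|\nabla f|^2d\pi$ for all smooth $f$. Then for every law $\mu$, with $N_h=N(0,hI)$,
\begin{equation}\label{eq:sdpi}
\KL(\mu*N_h\,\|\,\pi*N_h)\le(1+h/\CLS)^{-1}\,\KL(\mu\,\|\,\pi).
\end{equation}
This is the forward half of the analysis of Chen, Chewi, Salim and Wibisono (2022); see also Klartag and Ordentlich (2025). It needs no smoothness of $\pi$, since the argument runs along $\pi*N_t$, $t>0$, which is smooth and has log-Sobolev constant at most $\CLS+t$.

The difficulty is to sample $\nu_y$. In-and-Out does so by rejection, which limits $h$ to order $R^2/d^2$ for a body of inradius $R$. Composite samplers such as that of Mou et al.\ (2022) take the ability to draw a Gaussian restricted to $K$ as given. We will sample $\nu_y$ with $h$ of order $R^2/d$, where $R$ is now a radius of curvature.

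Our only subroutine is an \emph{oracle} that samples the density proportional to $e^{-V}$ on $\R^d$, for $C^2$ potentials with
\begin{equation}\label{eq:class}
\|\nabla^2V-I\|\le 1/20 .
\end{equation}
Let $T(d,\delta)$ be the number of evaluations of $(V,\nabla V)$ needed to do this to within $\delta$ in total variation, given a point with $|\nabla V|\le1$. Two results are available.
\begin{itemize}
\item $T(d,\delta)=\tO(\sqrt d)$ (Altschuler and Chewi, 2024; Fan, Yuan and Chen, 2023).
\item On the subclass where $\nabla^2V$ is $1$-Lipschitz in Frobenius norm, $\tO(d^{1/4})$ evaluations suffice, by Hamiltonian Monte Carlo (Zhang, Altschuler and Chewi, 2026).
\end{itemize}

\section{Algorithm}\label{sec:alg}

\paragraph{Assumptions.}
Throughout, $U,E\in C^2(\R^d)$ satisfy $\|\nabla^2U\|\le L_U$ and $\|\nabla^2E\|\le L$ with $L>0$, and $0<\int_Ke^{-U}<\infty$. The choice $U=0$ describes a flat prior whose support contains $K$. Given $R>0$ and $A\ge0$, call $x\in K$ \emph{regular} if
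\[
|\nabla U(x)|\le A\quad\text{and}\quad\big(\,|\nabla E(x)|\ge LR\ \text{ or }\ E(x)\le\Es-2LR^2\,\big).
\]
So a regular point is either deep inside $K$, or lies on a level surface of curvature at most $1/R$. Put $\rho=R/400$ and choose
\begin{equation}\label{eq:h}
h\le\min\Big\{\frac1{40L_U},\ \frac{\rho}{2A},\ \frac{\rho^2}{16d}\Big\},\qquad \omega=\frac{\rho}{\sqrt h}\ge4\sqrt d .
\end{equation}
The numerical constants are chosen to keep the proofs short.

\paragraph{Local coordinates.}
Given $y$, write points as $y+\sqrt h\,u$. With $G=|\nabla E(y)|$, define
\[
W(u)=U(y+\sqrt h u)+\tfrac12|u|^2,\qquad F(u)=\frac{E(y+\sqrt h u)-\Es}{\sqrt h\,G},\qquad v=\frac{\nabla E(y)}{G},
\]
and $V_\beta=W+\beta F$, $\B=\{|u|\le30\omega\}$. In these coordinates $\nu_y\propto e^{-W}\1\{F<0\}$. Call $y$ \emph{steep} if $G\ge LR/2$. The function $F$ is used only for steep $y$, and then
\begin{equation}\label{eq:F}
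\nabla F(0)=v,\qquad\|\nabla^2F\|\le\frac1{200\omega},\qquad \tfrac12\le\partial_vF\le2\ \text{ on }\{|u|\le31\omega\}.
\end{equation}
Since $\|\nabla^2W-I\|\le1/40$, the potential $V_\beta$ satisfies \eqref{eq:class} for $0\le\beta\le5\omega$, whether or not $E$ is convex.

\subsection{The line move}

A draw from $e^{-V_\beta}$ spreads $F$ over a range of order one, while the target occupies a layer of width $1/\beta$ below $F=0$. Plain rejection therefore loses a factor $\beta$, which is typically of order $\sqrt d$. Instead we slide the draw into the layer along $v$. The direction depends on $y$ alone, so no Jacobian appears.

\medskip\noindent\textbf{Line move} from $u$, with parameters $\beta\ge\lambda\ge1$.
\begin{enumerate}[nosep]
\item Reject if $\mathrm{dist}(u,\B)>1$ or $F(u-v)\ge0$.
\item Let $t=\sup\{s\in[-1,1]:F(u+sv)<0\}$. Find $\hat t\in[t,t+1/\lambda]$ by bisection.
\item Draw $s$ from $q_u(s)=\frac\lambda2e^{-\lambda(\hat t-s)/2}\1\{s\le\hat t\}$, and set $u'=u+sv$.
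\item Call $s$ \emph{admissible} if $u'\in\B$, $F(u')<0$, and
\[
s\in[0,1]\ \text{ when }\partial_vV_\beta(u')\ge0,\qquad s\in[-1,0]\ \text{ when }\partial_vV_\beta(u')<0 .
\]
Reject if $s$ is not admissible. Otherwise accept $u'$ with probability
\begin{equation}\label{eq:acc}
\frac{\lambda\,\exp\big(V_\beta(u)-W(u')\big)}{6\,q_u(s)}.
\end{equation}
\end{enumerate}
The move uses $O(\log2\lambda)$ evaluations. It combines exponential tilting with two older ideas: line sampling for failure probabilities (Koutsourelakis, Pradlwarter and Schu\"eller, 2004), and solving for the last coordinate of a conditioned sum (Arratia and DeSalvo, 2016).

\subsection{Tilted Line Sampling (TLS)}

The right tilt depends on $y$, and is found by stochastic approximation while the sampler runs. An accepted point has the same law for every $\beta$, so this adaptation causes no bias.

\medskip\noindent\textbf{One TLS step} from $x\in K$, with $r$ rounds.
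\begin{enumerate}[nosep]
\item Draw $y\sim N(x,hI)$. Return $x$ if $|y-x|>30\rho$ or $h|\nabla U(y)|>\rho$. Set $\beta=1$.
\item Repeat $r$ times:
\begin{enumerate}[nosep,label=(\alph*)]
\item Draw $u\sim e^{-W}$. If $u\in\B$ and $y+\sqrt hu\in K$, return $y+\sqrt hu$.
\item If $y$ is steep, draw $u\sim e^{-V_\beta}$ and apply the line move with $\lambda=\beta$. If it accepts $u'$, return $y+\sqrt hu'$. Otherwise replace $\beta$ by the point of $[1,5\omega]$ nearest to $\beta+F(u)$.
\end{enumerate}
\item Return $x$.
\end{enumerate}
A step makes at most $2r$ oracle calls. Each has $|\nabla V(0)|\le6\omega$, so $O(\log\omega)$ steps of gradient descent give the oracle its starting point.

\section{Cost of a constrained draw}

Proofs are in Appendices~\ref{app:proofs} and~\ref{app:lower}.

\begin{theorem}[Reduction to unconstrained sampling]\label{thm:main}
Under the assumptions of Section~\ref{sec:alg}, let $M$ be the TLS kernel with an exact oracle. Then $M$ is $\pi$-reversible. If $\CLS<\infty$, put
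\[
\Gamma=1+\CLS/h,\qquad\eta=2e^{-\omega^2/4}+2e^{-cr/\log\omega}.
\]
\begin{enumerate}[label=(\alph*)]
\item If the irregular points have $\pi$-probability $\delta_0$, then
\[
\mathsf d(M^p)\le p(\delta_0+\eta)+\sqrt{d\Gamma}\;e^{-(p-1)/2\Gamma}.
\]
\item If every point of $K$ is regular, then for every $x\in K$,
\[
\|M^p(x,\cdot)-\pi\|\le p\eta+\sqrt{\Delta(x)}\;e^{-(p-1)/2\Gamma},\qquad\Delta(x)=\frac1h\int|x-x'|^2\,\pi(dx').
\]
\end{enumerate}
If the oracle has total variation error $\delta'$, both bounds hold with $2rp\delta'$ added.
\end{theorem}

To reach accuracy $\delta+p\delta_0$ in (a), take $p=O(\Gamma\log(d\Gamma/\delta))$, $r=O(\log\omega\,\log(p/\delta))$ and $\delta'$ of order $\delta/rp$. Take the largest $h$ in \eqref{eq:h}, with $d$ enlarged there to order $\log(p/\delta)$ if necessary. The number of evaluations of $U$, $E$ and their gradients is then
\begin{equation}\label{eq:cost}
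\tO\Big(\big[1+\CLS\,(d/R^2+A/R+L_U)\big]\;T(d,\delta')\Big).
\end{equation}
For a ball of radius $R$ the constant $\CLS$ is of order $R^2/d$, and the bracket is bounded. The same holds for a standard class of Bayesian models.

\begin{corollary}[Well-conditioned models]\label{cor:convex}
Suppose $\mu I\preceq\nabla^2E\preceq LI$ and $\alpha I\preceq\nabla^2U\preceq L_UI$, with $L\le\kappa\mu$ and $L_U\le\kappa\alpha$. Suppose $|\nabla U|^2\le\kappa L_Ud$ at the minimiser of $E$. The case $U=0$ is allowed. At every threshold $\Es>\min E$, and from every $x\in K$, suitably tuned TLS returns a point within $\delta$ of $\pi$ in total variation using
\[
\tO(\kappa^4)\ \text{oracle calls, hence}\ \ \tO(\kappa^4\sqrt d)\ \text{evaluations}.
\]
If $\nabla^2U$ and $\nabla^2E$ are Lipschitz in Frobenius norm, with constants $M_U$ and $M_E$, then
\[
\tO\Big(\big[\kappa^4+\CLS\,(M_U^{2/3}+M_E^2/L^2)\big]\,d^{1/4}\Big)
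\]
evaluations suffice. Here $\CLS\le1/\alpha$ when $\alpha>0$.
\end{corollary}

\begin{corollary}[Whole runs]\label{cor:ns}
Suppose $E$ has no atoms under $\Pi$. Run Nested Sampling with any $m>k\ge1$, stopping after at most $N$ replacements, or when the threshold leaves a given interval. Suppose that at every threshold in this interval, TLS is tuned as a function of the threshold so that \eqref{eq:dep} is at most $\delta$. Then the law of the whole run is within $N\delta$ in total variation of that of ideal Nested Sampling.
\end{corollary}

\paragraph{Level sets without isoperimetry.}
When tempered samples are available, the line move can be used with no assumption on $\CLS$.

\begin{theorem}[From tempered to constrained samples]\label{thm:tempered}
Let $U$ and $E$ have bounded Hessians as in Section~\ref{sec:alg}. Let $\pi_\beta\propto e^{-U-\beta E}$ be a probability measure, and let $a=\E_{\pi_\beta}[e^{\beta(E-\Es)}\1_K]$ be the success probability of plain rejection. Suppose that
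\[
h\le\min\Big\{\frac1{20(L_U+\beta L)},\frac{\rho^2}{16d}\Big\},\qquad\lambda:=\tfrac12\beta\sqrt h\,LR\ge1,\qquad\pi(|\nabla E|<LR)\le\delta_0,
\]
and that $\delta:=\delta_0+e^{-\omega^2/4}<1$, where $\omega=\rho/\sqrt h$. Then one draw from $\pi_\beta$ and $O(\log2\lambda)$ evaluations give an accepted point with probability at least $(1-\delta)\lambda a/6$. Its law is within $\delta$ of $\pi$.
\end{theorem}

For example, take a standard Gaussian prior and $E(x)=\sum_i\varphi(x_i)$ with $\varphi$ smooth, periodic and non-constant, so that $E$ has local minima in every cell of a lattice. Fix $\beta>0$ and let $\Es$ lie within $O(\sqrt d)$ of the tempered mean of $E$. The local limit theorem for non-lattice sums (Stone, 1965) gives $a\asymp d^{-1/2}$. Under $\pi_\beta$, and hence under $\pi\le\pi_\beta/a$, the norm $|\nabla E|$ is at least of order $\sqrt d$ outside a set of exponentially small probability. So $R\asymp\sqrt d$, $h\asymp1$ and $\lambda\asymp\sqrt d$, with constants depending on $\varphi$ and $\beta$. A constrained draw costs $O(1)$ tempered draws.

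\paragraph{Comparison with existing kernels.}
Galilean Monte Carlo (GMC) with step size $\epsilon$ moves a state $(x,v)$ as follows. Put $x_1=x+\epsilon v$. If $x_1\in K$, go to $(x_1,v)$. Otherwise reflect $v$ in the hyperplane orthogonal to $\nabla E(x_1)$ to get $v'$. Go to $(x_1+\epsilon v',v')$ if that position is in $K$, and to $(x,-v)$ if not. The velocity is redrawn from $N(0,I)$ every $\ell$ steps.

\begin{proposition}\label{prop:lower}
Let $U=0$, $E=|x|^2/2$ and $K=\{|x|<\sqrt d\}$, with $d$ large. The quantity \eqref{eq:dep} is at least $1/2$
\begin{enumerate}[label=(\alph*),nosep]
\item after $p\le d/200$ steps of HRSS, for any width and any fixed direction law;
\item after $p$ steps of GMC, for any $\epsilon>0$, if $p$ is a multiple of $\ell$ and $p\ell\le d/(6400\log d)$.
\end{enumerate}
\end{proposition}

GMC thus needs at least order $\sqrt{d/\log d}$ steps however it is tuned. With the short trajectories ($\ell=8$) tested by Yallup et al.\ it needs at least order $d/\log d$. On the same target TLS uses $\tO(d^{1/4})$ evaluations.

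\section{Discussion}

The reduction is black-box, so further progress on unconstrained sampling carries over to \eqref{eq:cost}. A recent preprint (OpenAI, 2026) gives $O_\varepsilon(d^{\varepsilon})$ queries for every $\varepsilon>0$, for well-conditioned targets at accuracy $1/10$. That accuracy is too coarse for Theorem~\ref{thm:main}, and we do not use the result. For fixed $\kappa$ and $\delta$, a version with inverse-polylogarithmic accuracy would make the cost in Corollary~\ref{cor:convex} subpolynomial.

The results have several limits. The Hessian bounds are global, and $L$, $R$ and $h$ must be supplied. Invariance is exact only with an exact oracle. If $K$ has separated components then $\CLS=\infty$, and Theorem~\ref{thm:main} gives reversibility but no mixing bound. The constants in the proofs are far too large to predict running times.

Proposition~\ref{prop:lower} concerns independence of a point from its parent, which is sufficient for a correct run but need not be necessary for an accurate evidence. Finally, annealing estimates well-conditioned log-concave evidences at lower total cost (Ge, Lee and Lu, 2020). Our subject is the constrained draw, and Theorem~\ref{thm:main} makes no assumption on the tempered distributions.

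\section{Conclusion}

A smooth likelihood constraint can be handled by localising with a Gaussian step, replacing the constraint by a learned tilt, and restoring it along one line. For well-conditioned models this makes a constrained draw as cheap as an unconstrained one, up to factors polynomial in the condition number and polylogarithmic in the dimension. It remains to tune the method from the live points and to measure its performance on accelerators.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item J. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM}, 2024.
\item J. Arias-de-Reyna, K. Ball and R. Villa. Concentration of the distance in finite dimensional normed spaces. \emph{Mathematika}, 1998.
\item R. Arratia and S. DeSalvo. Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. \emph{Combin. Probab. Comput.}, 2016.
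\item Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\item J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\item R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020.
\item B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. \emph{IEEE Trans. Inf. Theory}, 2025.
\item Y. Kook and S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.
\item Y. Kook, S. Vempala and M. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.
\item P. Koutsourelakis, H. Pradlwarter and G. Schu\"eller. Reliability of structures in high dimensions, part I. \emph{Probab. Eng. Mech.}, 2004.
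\item N. Kroupa, G. Cs\'anyi and W. Handley. Resonances in reflective Hamiltonian Monte Carlo. \emph{Phys. Rev. E}, 2025.
\item Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\item E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.}, 2010.
\item W. Mou, N. Flammarion, M. Wainwright and P. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. \emph{JMLR}, 2022.
\item OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\item J. Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.}, 2006.
\item J. Skilling. Bayesian computation in big spaces: nested sampling and Galilean Monte Carlo. \emph{AIP Conf. Proc.}, 2012.
\item C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 1965.
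\item S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. Preprint, 2026.
\item D. Yallup. Quenched ensemble sampling. arXiv:2609.15894, 2026.
\item D. Yallup and W. Handley. Neural transport nested sampling. arXiv:2609.29413, 2026.
\item D. Yallup, N. Kroupa and W. Handley. Nested Slice Sampling: vectorized nested sampling for GPU-accelerated inference. \emph{TMLR}, 2026. arXiv:2601.23252.
\item M. Zhang, J. Altschuler and S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. Preprint, 2026.
\item R. Zhang. Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487, 2026.
\end{list}}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Technical lemmas}

In this subsection $y$ is fixed and the oracle is exact. Let $p_\beta$ be the probability density proportional to $e^{-V_\beta}$, and let $\E_\beta$ be its expectation.

\begin{lemma}[Exactness of the line move]\label{lem:line}
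Let $y$ be steep, let $\beta\ge\lambda\ge1$, and let $V_\beta$ satisfy \eqref{eq:class}. Then \eqref{eq:acc} is at most $1$ for admissible $s$. If $u\sim p_\beta$, the accepted point has sub-probability density
\begin{equation}\label{eq:flux}
\tfrac\lambda6\,e^{\beta F(u')}p_\beta(u')\,\1\{F(u')<0,\ u'\in\B\},
\end{equation}
which is proportional to $e^{-W}\1\{F<0\}\1_\B$.
\end{lemma}
\begin{proof}
If $\mathrm{dist}(u,\B)\le1$, the segment $u+[-1,1]v$ lies in $\{|u|\le31\omega\}$. By \eqref{eq:F}, $F$ increases along it with slope at least $1/2$.

Let $s$ be admissible for $u$. Then $\mathrm{dist}(u,\B)\le1$ and $F(u-v)\le F(u')<0$, so step 1 does not reject. Also $s\le t$ and $F(u')\le-(t-s)/2$. Since $\beta\ge\lambda$ and $F(u')<0$,
\[
q_u(s)\ge\tfrac\lambda2e^{-1/2}e^{-\lambda(t-s)/2}\ge\tfrac\lambda2e^{-1/2}e^{\beta F(u')}.
\]
Admissibility gives $s\,\partial_vV_\beta(u')\ge0$ and $|s|\le1$. By Taylor's theorem at $u'$, we get $V_\beta(u)-V_\beta(u')\le1.05/2$. As $-W=\beta F-V_\beta$, the ratio \eqref{eq:acc} is at most $e^{1.025}/3<1$.

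Now fix $u'\in\B$ with $F(u')<0$. The values of $s$ that are admissible for $u=u'-sv$ form an interval of length one. For each of them, the product of $p_\beta(u)$, $q_u(s)$ and \eqref{eq:acc} equals $\frac\lambda6e^{\beta F(u')}p_\beta(u')$. Integrating over $s$ gives \eqref{eq:flux}.
\end{proof}

Call $y$ \emph{good} if $|y-x|\le\rho$ for some regular $x\in K$.

\begin{lemma}[Local geometry]\label{lem:geom}
Let $y$ be good. Then $|\nabla W(0)|\le\omega$. If $y$ is steep, then $F(0)\le2\omega$. If $y$ is not steep, then $y+\sqrt h\,\B\subset K$. In both cases $\nu_y(\B^c)\le e^{-\omega^2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:h}, $h|\nabla U(y)|\le hA+hL_U\rho\le\rho$, which is the first claim.

Suppose $y$ is not steep. Then $|\nabla E(x)|<LR/2+L\rho<LR$, so regularity gives $E(x)\le\Es-2LR^2$. By Taylor's theorem $E<\Es$ within distance $R$ of $x$. That ball contains $y+\sqrt h\,\B$, because $31\rho<R$.

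Suppose $y$ is steep, and put $u_x=(x-y)/\sqrt h$. Then $|u_x|\le\omega$ and $F(u_x)<0$. On $\{|u|\le2.25\omega\}$ we have $|\nabla F-v|\le1/80$, so $F(0)\le2\omega$. If $|u-(u_x-\omega v)|\le\omega/4$, then $F(u)\le-\frac34\omega+\frac1{80}\cdot\frac54\omega<0$.

In either case, the constraint holds on some ball of radius $\omega/4\ge\sqrt d$ inside $\{|u|\le2.25\omega\}$. This ball has volume at least $1$, and on it $W\le W(0)+5\omega^2$. For $|u|>30\omega$,
\[
W(u)-W(0)\ge-\omega|u|+\tfrac{39}{80}|u|^2\ge\tfrac14|u|^2+180\omega^2 .
\]
Hence $\nu_y(\B^c)\le(4\pi)^{d/2}e^{-175\omega^2}\le e^{-\omega^2}$, where $\pi$ here is the number and we used $d\le\omega^2/16$.
\end{proof}

\begin{lemma}[Tilted moments]\label{lem:mom}
Let $y$ be good. Then $\E_0|u|^2\le(6.4\omega)^2$. If $y$ is also steep, put $g(\beta)=\E_\beta F$. Then for $0\le\beta\le5\omega$,
\[
\E_\beta|u|^2\le(6.4\omega)^2,\qquad\E_\beta(\partial_vV_\beta)^2\le1.05,\qquad\tfrac34\le\Var_\beta F=-g'(\beta)\le\tfrac54,
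\]
and $g(5\omega)<0$.
\end{lemma}
\begin{proof}
Write $V=V_\beta$ and $\sigma^2=\E_\beta|u|^2$. By \eqref{eq:class},
\begin{equation}\label{eq:grad}
|\nabla V(u)-\nabla V(0)-u|\le|u|/20,\qquad\nabla V(0)=\nabla W(0)+\beta v .
\end{equation}
Integration by parts gives $\E_\beta[u\cdot\nabla V]=d$. Thus $0.95\sigma^2\le d+6\omega\sigma$, which forces $\sigma\le6.4\omega$. For $\beta=0$ this argument does not involve $F$.

Integration by parts also gives $\E_\beta(\partial_vV)^2=\E_\beta\,\partial_v^2V\le1.05$ and $\mathrm{Cov}_\beta(F,\partial_vV)=\E_\beta\,\partial_vF$. By \eqref{eq:F}, $(\E_\beta|\nabla F-v|^2)^{1/2}\le\sigma/200\omega\le0.032$. The Cauchy--Schwarz inequality and the Poincar\'e inequality for the $0.95$-strongly convex potential $V$ then give
\[
\tfrac34\le\frac{0.968^2}{1.05}\le\Var_\beta F\le\frac{1.032^2}{0.95}\le\tfrac54 .
\]
Differentiating under the integral gives $g'=-\Var_\beta F$.

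Finally, $\E_\beta\nabla V=0$ and \eqref{eq:grad} give $v\cdot\E_\beta u\le-\beta+\omega+\sigma/20$. Therefore
\[
g(\beta)\le F(0)+v\cdot\E_\beta u+\frac{\sigma^2}{400\omega}\le(2+1+0.32+0.11)\,\omega-\beta,
\]
which is negative at $\beta=5\omega$.
\end{proof}

\begin{lemma}[Constant acceptance]\label{lem:acc}
Let $y$ be good and steep. If $g(0)\le5/2$, attempt (a) of a TLS round succeeds with probability at least $c'$. If $\beta\in[1,5\omega]$ and $|g(\beta)|\le5/2$, so does attempt (b).
\end{lemma}
\begin{proof}
Let $\beta=0$ in the first case, and write $V=V_\beta$. By Lemma~\ref{lem:mom} and Chebyshev's inequality, the set
\[
\mathcal G=\{|u|\le26\omega,\ |\partial_vV(u)|\le7,\ |F(u)-g(\beta)|\le9/2\}
\]
has $p_\beta$-probability at least $1/2$. Condition on the line parallel to $v$ that contains the draw. With probability at least $1/2$ this line contains a point $u_0\in\mathcal G$. Parametrise such a line as $u_0+sv$. By \eqref{eq:class},
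\[
-7|s|+0.475s^2\le V(u_0+sv)-V(u_0)\le7|s|+0.525s^2 .
\]
So the conditional density of $s$ is at least an absolute constant $c_1$ on $[-15,15]$. This part of the line lies in $\B$, since $4\omega\ge16$, and $F$ has slope in $[1/2,2]$ along it.

In the first case $F(u_0)\le7$, so $F<0$ for $s\in[-15,-14)$. The attempt succeeds with probability at least $c_1/2$.

In the second case $|F(u_0)|\le7$, so $F$ vanishes at some $s_0\in[-14,14]$. For $s\in(s_0-1/\beta,s_0)$ we have $-2\le\beta F<0$. Hence
\[
\E_\beta\big[e^{\beta F}\1\{F<0\}\1_\B\big]\ge\frac{c_1e^{-2}}{2\beta}.
\]
By Lemma~\ref{lem:line} with $\lambda=\beta$, the success probability is $\beta/6$ times this expectation. The factors of $\beta$ cancel.
\end{proof}

\begin{lemma}[Learning the tilt]\label{lem:learn}
If $y$ is good, the probability that all $r$ rounds fail is at most $2e^{-cr/\log\omega}$.
\end{lemma}
\begin{proof}
If $y$ is not steep, Lemmas~\ref{lem:geom} and~\ref{lem:mom} show that attempt (a) succeeds with probability at least $1/2$ in each round. If $y$ is steep and $g(1)\le0$, then $g(0)\le5/4$, and Lemma~\ref{lem:acc} applies to attempt (a) in each round.

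Otherwise $g(1)>0>g(5\omega)$, so $g$ has a zero $\beta_*\in(1,5\omega)$. Let $\beta_j$ be the tilt in round $j$, and imagine the rounds and updates continuing after a success. By Lemma~\ref{lem:mom}, $g(\beta_j)=-\theta(\beta_j-\beta_*)$ for some $\theta\in[3/4,5/4]$. Projection onto $[1,5\omega]$ does not increase the distance to $\beta_*$. So, given the past,
\[
\E(\beta_{j+1}-\beta_*)^2\le\big(\beta_j-\beta_*+g(\beta_j)\big)^2+\tfrac54\le\tfrac1{16}(\beta_j-\beta_*)^2+\tfrac54 .
\]
From any starting value, after $j_0=\lceil\log_2\omega\rceil+1$ updates the mean squared error is at most $25\omega^2/16^{j_0}+4/3\le2$. With probability at least $1/2$ we then have $|\beta-\beta_*|\le2$, hence $|g(\beta)|\le5/2$.

By Lemma~\ref{lem:acc}, every block of $j_0+1$ rounds contains a success with conditional probability at least $c'/2$. The bound follows by multiplying over disjoint blocks and taking $c$ small.
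\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reversibility.} Fix $y$. Given all earlier attempts, the sub-probability law of the point accepted by the next attempt is a multiple of $\nu_y$ restricted to $\B$. This is immediate for attempt (a), and is Lemma~\ref{lem:line} for attempt (b). The rounds do not depend on $x$.

Given $y$, the step therefore acts as follows. A point outside $y+\sqrt h\,\B$ stays fixed. A point inside is replaced by a draw from $\nu_y(\cdot\mid\B)$, with a probability that depends only on $y$, and otherwise stays fixed. This kernel is $\nu_y$-reversible. Under $x\sim\pi$ and $y\sim N(x,hI)$, the conditional law of $x$ given $y$ is $\nu_y$. Averaging over $y$ shows that $M$ is $\pi$-reversible.

\emph{One step.} Let $x$ be regular, and use the same $y$ for $M$ and $P$. Since $\omega\ge4\sqrt d$, Gaussian concentration gives $|y-x|\le\rho$ except with probability $e^{-\omega^2/4}$. On that event $y$ is good and passes both tests in step 1. By Lemma~\ref{lem:learn}, $M$ returns a draw from $\nu_y(\cdot\mid\B)$ except with probability $2e^{-cr/\log\omega}$. By Lemma~\ref{lem:geom}, this law is within $e^{-\omega^2}$ of $\nu_y$. Thus
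\begin{equation}\label{eq:one}
\|M(x,\cdot)-P(x,\cdot)\|\le\eta\qquad\text{for regular }x .
\end{equation}

\emph{Mixing of $P$.} By convexity of relative entropy,
\[
\KL\big(N(x,hI)\,\|\,\pi*N_h\big)\le\int\frac{|x-x'|^2}{2h}\,\pi(dx')=\frac{\Delta(x)}2 .
\]
The kernel $y\mapsto\nu_y$ maps $\pi*N_h$ to $\pi$, so it does not increase relative entropy. By \eqref{eq:sdpi}, each further step of $P$ contracts relative entropy by the factor $1-1/\Gamma$. Pinsker's inequality gives
\begin{equation}\label{eq:P}
\|P^p(x,\cdot)-\pi\|\le\tfrac12\sqrt{\Delta(x)}\;e^{-(p-1)/2\Gamma}.
\end{equation}

\emph{Conclusion.} Couple the $M$-chain and the $P$-chain from the same starting point until they first differ. In (b), \eqref{eq:one} bounds the probability that this happens within $p$ steps by $p\eta$. In (a) the $P$-chain is stationary, so the bound is $p(\delta_0+\eta)$. The log-Sobolev inequality implies $\mathrm{Cov}_\pi\preceq\CLS I$, so $\int\Delta\,d\pi\le2d\Gamma$. Now apply \eqref{eq:P}, with Jensen's inequality in (a). An inexact oracle can be coupled with the exact one at each of at most $2rp$ calls.
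\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Translate so that $E$ attains its minimum value $0$ at the origin. Put
\[
D=\sqrt{2\Es/\mu},\qquad R=\frac{\sqrt{\mu\Es}}{2L}\ge\frac D{3\kappa},\qquad A=\sqrt{\kappa L_Ud}+L_UD .
\]
Then $K\subset\{|x|\le D\}$, and $|\nabla U|\le A$ on $K$. If $E(x)\ge\Es/2$, then $|\nabla E(x)|^2\ge2\mu E(x)\ge L^2R^2$. If $E(x)<\Es/2$, then $\Es-E(x)\ge2LR^2$. So every point of $K$ is regular. The largest $h$ in \eqref{eq:h} satisfies
\begin{equation}\label{eq:hinv}
1/h\lesssim L_U+A/R+d/R^2\lesssim\kappa L_U+\kappa^2d/D^2 .
\end{equation}
We show that $\Gamma\lesssim\kappa^4$, in two cases.

\emph{Case $L_UD^2>d/16\kappa$.} As $K$ is convex, the Bakry--\'Emery criterion gives $\CLS\le1/\alpha\le\kappa/L_U$. By \eqref{eq:hinv}, $1/h\lesssim\kappa^3L_U$, so $\Gamma\lesssim\kappa^4$.

\emph{Case $L_UD^2\le d/16\kappa$.} Here $AD\le d/2$. For $0<\theta\le1$ and $x\in K$ we have $U(x)-U(\theta x)\le(1-\theta)AD$, so
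\[
\pi(\theta K)\le\theta^de^{(1-\theta)d/2}\le e^{-(1-\theta)d/2}.
\]
For $z\in\partial K$ we have $z\cdot\nabla E(z)\le D\sqrt{2L\Es}\le2\sqrt\kappa\,\Es$. By convexity, $E(\theta z)\ge\Es-2(1-\theta)\sqrt\kappa\,\Es$. Hence, for $0\le s<\Es$, the set $\{E<\Es-s\}$ lies in $\theta K$ with $1-\theta=s/(2\sqrt\kappa\,\Es)$. It follows that, for all $s\ge0$,
\[
\pi(E<\Es-s)\le\exp\Big(-\frac{ds}{4\sqrt\kappa\,\Es}\Big).
\]
We now use the midpoint argument of Arias-de-Reyna, Ball and Villa (1998). If $S,S'\subset K$ are at distance at least $t$, strong convexity places $(S+S')/2$ inside $\{E<\Es-\mu t^2/8\}$. Since $\pi$ is log-concave,
\[
\pi(S)\,\pi(S')\le\pi\big((S+S')/2\big)^2\le\exp\Big(-\frac{dt^2}{8\sqrt\kappa\,D^2}\Big).
\]
Milman (2010) proved the following. If $\pi$ is log-concave, and $\pi(\mathrm{dist}(\cdot,S)\ge t)\le2e^{-t^2/\sigma^2}$ for all $t>0$ whenever $\pi(S)\ge1/2$, then $\CLS\lesssim\sigma^2$. Thus $\CLS\lesssim\sqrt\kappa\,D^2/d$. By \eqref{eq:hinv}, $1/h\lesssim\kappa^2d/D^2$, so $\Gamma\lesssim\kappa^{5/2}$.

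In both cases $\Delta(x)\le4D^2/h\lesssim\kappa^2\omega^2$. Theorem~\ref{thm:main}(b), with the parameters described after it, gives the first claim.

For the second claim, note that $\beta\le5\omega$ and $G\ge200L\rho$ in every tilted call. The Frobenius Lipschitz constant of $\nabla^2V_\beta$ is therefore at most
\[
h^{3/2}M_U+\frac{\beta hM_E}{G}\le h^{3/2}M_U+\frac{\sqrt h\,M_E}{40L}.
\]
This is at most $1$ once $1/h\ge2M_U^{2/3}+M_E^2/L^2$. Decreasing $h$ to meet this condition adds $O(\CLS(M_U^{2/3}+M_E^2/L^2))$ to $\Gamma$, and allows the $\tO(d^{1/4})$ oracle to be used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ns}]
Couple the two runs until they first differ. Given the current live set and the parents $x_1,\dots,x_k$, the new points are independent in both runs. They can be made to agree except with probability $\sum_i\|M^p(x_i,\cdot)-\pi\|$. The probability of a first discrepancy at a given iteration is at most the expectation of this sum under the ideal run, restricted to the event that the iteration takes place. In the ideal run each parent has law $\pi$ given the deleted points, so each replacement contributes at most $\delta$.
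\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tempered}]
Draw $x\sim\pi_\beta$ and $y\sim N(x,hI)$, and reject if $y$ is not steep. Otherwise put $\tilde\beta=\beta\sqrt h\,G\ge\lambda$. Given $y$, the point $u=(x-y)/\sqrt h$ has density $p_{\tilde\beta}$. The potential $V_{\tilde\beta}$ satisfies \eqref{eq:class}, because $h(L_U+\beta L)\le1/20$. Apply the line move with parameters $\tilde\beta$ and $\lambda$.

By Lemma~\ref{lem:line}, the accepted point $x'$ and the auxiliary point $y$ have joint sub-probability law
\[
\frac{\lambda a}6\;\pi(dx')\,N(x',hI)(dy)\;\1\{y\text{ steep},\ |x'-y|\le30\rho\}.
\]
Here we used $e^{\beta(E-\Es)}\1_K\,\pi_\beta=a\pi$, and the fact that $\lambda$ does not depend on $y$. The indicator equals one whenever $|\nabla E(x')|\ge LR$ and $|x'-y|\le\rho$. Under $\pi(dx')N(x',hI)(dy)$ this has probability at least $1-\delta$. Both claims follow.
\end{proof}

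\section{Comparison of constrained path samplers}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
A stationary reversible chain in $\R^d$ satisfies
\begin{equation}\label{eq:type}
\E|X_n-X_0|^2\le n\,\E|X_1-X_0|^2 .
\end{equation}
This follows from the spectral theorem applied to each coordinate, since $1-t^n\le n(1-t)$ on $[-1,1]$.

A ball of radius $\sqrt d/2$ has $\pi$-mass at most $2^{-d}$. So if $\E|X_n-X_0|^2\le d/16$, Markov's inequality shows that \eqref{eq:dep} is at least $3/4-2^{-d}$.

(a) An HRSS step stays on a chord of $K$. For a unit direction $v$, the squared chord length is $4(d-|x|^2+(x\cdot v)^2)$, whose mean under $\pi$ is at most $12$. By \eqref{eq:type}, the mean squared displacement after $p$ steps is at most $12p\le d/16$.

(b) A GMC step followed by negation of the velocity is an involution that preserves volume and $|v|$. Hence every step preserves $\pi\otimes N(0,I)$, and the positions at the ends of trajectories form a reversible chain. Put $t=\epsilon\sqrt d$.

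Suppose $t\le10\sqrt{\log d}$. One trajectory moves the position by at most $2\ell\epsilon|v|$. Applying \eqref{eq:type} to $p/\ell$ trajectories bounds the mean squared displacement by $4p\ell t^2\le d/16$.

Suppose $t>10\sqrt{\log d}$. At any given step, with probability $1-O(d^{-2})$,
\[
|x|^2\ge d-4\log d,\qquad x\cdot v\ge-2\sqrt{d\log d},\qquad|v|^2\ge d/2 .
\]
On this event $|x+\epsilon v|^2-d\ge t^2/2-4t\sqrt{\log d}-4\log d>0$, so the step reflects. Split $v=v_\parallel+v_\perp$ relative to $x_1$. Then
\[
x=x_1-\epsilon v_\parallel-\epsilon v_\perp,\qquad x_1+\epsilon v'=x_1-\epsilon v_\parallel+\epsilon v_\perp,
\]
and these two points have the same norm. Since $p\le d$, with probability $1-O(1/d)$ the output lies on the sphere through its parent. That sphere is $\pi$-null, so \eqref{eq:dep} is $1-O(1/d)$.
\end{proof}

\begin{remark}
The two cases describe the two ways in which GMC fails on the ball. Short steps do not move the point far enough. Long steps move it but conserve its energy, which is the quantity Nested Sampling uses to estimate volumes. The proposition does not cover GMC combined with other moves.
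\end{remark}

\end{document}
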